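# HOW MANY POOLED MARKERS DOES A NETWORK OF MANHOLES NEED?

Claude

*Autonomous unpublished manuscript*

*Abstract:* A wastewater monitoring model may summarize $m$ manholes by one marker, the average over a subset chosen by mixed integer optimization. We ask how much of the variance explained by unrestricted regression survives this pooling, and how many markers over possibly overlapping subsets restore it. Let each manhole supply a fixed number $d$ of lagged measurements, all of comparable variance, and let $m\to\infty$. When effects and correlations are nonnegative, the worst-case share retained by one marker is asymptotically $4/(d\log m)$. For $K\to\infty$ markers it is asymptotically $\min\{1,K\log K/(d\log m)\}$. Thus about $d\log m/\log\log m$ markers are necessary and sufficient, a smaller order than binary expansion of the effects requires. If markers are assayed with noise-to-signal variance ratio $\tau\to0$, the factor $\log K$ becomes $\log\min\{K,\log(1/\tau)\}$. For noiseless markers, effects of any sign, and every covariance matrix whose smallest eigenvalue is comparable to the variances, we determine to first order the number of markers that keeps the lost share below $\varepsilon$, provided $\varepsilon\to0$ and $\varepsilon=m^{-o(1)}$. For $d=1$, the saving over order $\log m$ disappears if the subsets must be disjoint or the coefficients nonnegative.

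*Key words and phrases:* Coin weighing, composite sample, explained variance, mixed integer optimization, parameter fusion.

## 1. Introduction

Assaying every manhole of a sewage network is expensive. Zhang, Zhang, Xi and Song (hereafter Zhang et al.) predict case counts from a single weighted average of viral loads, with a binary label deciding whether each manhole enters it. All selected manholes then share one coefficient vector. The authors prove selection consistency when this fused model is true, and they suggest several sub-community markers as an extension.

Real manholes need not have equal effects, so fusion has a price that no amount of data removes. A marker can also be measured by one assay of a composite sample, so the number of markers is a natural measure of laboratory cost. This raises the question studied here. In the worst case over the effects, what share of the predictive power of the whole network can $K$ markers retain?

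With one lag and uncorrelated manholes, the task is to approximate a vector by a linear combination of indicator vectors. Bollobás and Nikiforov (2004, Lemma 3) showed that a nonnegative unit vector in $\mathbb R^m$ is within distance $\varepsilon$ of a vector with $O\{\varepsilon^{-1}\log(m/\varepsilon)\}$ distinct values. Their calculation with the vector $(j^{-1/2})_{j\le m}$ shows that one indicator may capture a share of at most $4/\log m$. Binary expansion of the coordinates captures almost everything with about $\log_4m$ overlapping indicators. These are the best guarantees that we know of, and both constructions use order $\log m$ markers.

We show that the correct order is $\log m/\log\log m$, and we find the leading constant. The results cover several lags, strongly correlated manholes and assay noise, under the conditions of Section 3.

The saving has combinatorial antecedents. Moulton (2001) and Develin (2001) showed that negative numbers help in representing a geometric progression exactly by subset sums. A lemma of Goemans (see Radzik, 1998) bounds the length of a halving sequence of subset sums of $K$ numbers by $O(K\log K)$. The same order governs large-weight threshold gates and ill-conditioned binary matrices (Håstad, 1994; Alon and Vu, 1997). Our basic tools come from coin weighing: the Möbius-function design of Lindström (1971), and the counting bound of Erdős and Rényi (1963) in the adder-channel form of Chang and Weldon (1979). We also use unbiased rounding, as in Bilu and Linial (2006). Our contribution is the sharp approximation laws. Their converse parts must handle vector-valued subset sums, noise, and approximations too crude to be decoded directly.

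Section 2 formulates the model and constructs the markers. Section 3 states the theorems, and Section 4 discusses their limits. All proofs are in the Supplementary Material that follows.

## 2. Methodology

### 2.1 Model Formulation with Several Markers

Let $U_j(t)\in\mathbb R^d$ collect the RNA measurements of manhole $j$ over all lags and genes, multiplied by its fixed network weight. We call its $d$ entries *features*. Seven lags of two genes, for example, give $d=14$. The unrestricted transitional model is
$$
y(t)=\sum_{j=1}^m\theta_j^\top U_j(t)+\sum_{l=1}^Q\gamma_l\,y(t-l)+\gamma_0+\xi(t),\tag{2.1}
$$
where $\xi(t)$ is centered and uncorrelated with the regressors, and $\theta=(\theta_1,\dots,\theta_m)\in\mathbb R^{d\times m}$.

Let $A=(\alpha_{kj})\in\{0,1\}^{K\times m}$ have rows $\alpha_k^\top$. The $k$-th *marker* is $\sum_j\alpha_{kj}U_j(t)$, and it receives a coefficient $\beta_k\in\mathbb R^d$. The denominator that turns this sum into an average is absorbed in $\beta_k$. With $B=(\beta_1,\dots,\beta_K)$, regression on the markers restricts $\theta$ to the form $BA$. The model of Zhang et al. is the case $K=1$.

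### 2.2 Retained Share of Explained Variance

Let $\Sigma$ be the covariance matrix of the $dm$ measurements after linear adjustment for the intercept and the lagged outcomes. Write $\|\theta\|_\Sigma^2=\operatorname{vec}(\theta)^\top\Sigma\operatorname{vec}(\theta)$, and let $\|\cdot\|$ be the Euclidean or Frobenius norm. Then $\|\theta\|_\Sigma^2$ is the reduction in mean squared error due to the wastewater data. Replacing $\theta$ by $BA$ and refitting the $\gamma$'s gives back $\|\theta-BA\|_\Sigma^2$ of it.

To allow for assay noise, let each feature of each marker carry an independent error whose variance is $\tau\in[0,1)$ times its own adjusted variance. Let $\Sigma_p$ be the $m\times m$ submatrix of $\Sigma$ for feature $p$. The best retained share is
$$
R_K(\theta)=1-\frac{1}{\|\theta\|_\Sigma^2}\min_{A,B}\Big\{\|\theta-BA\|_\Sigma^2+\tau\sum_{k=1}^K\sum_{p=1}^d\beta_{kp}^2\,\alpha_k^\top\Sigma_p\alpha_k\Big\}.\tag{2.2}
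$$
There is also a sample reading. Take $\tau=0$, the sample covariance matrix, and the least squares coefficient $\theta$. Then the minimization in (2.2) is the mixed integer least squares problem with $K$ markers.

We treat $(\Sigma,\theta)$ as given. Our guarantees apply to whichever pair the model produces. Our worst-case examples are instances of (2.1) with $Q=0$.

### 2.3 Implementation

The fitted effect of a manhole is a subset sum of $\beta_1,\dots,\beta_K$. Signs can make this representation economical. For instance, the five effects $1,2,4,8,16$ are all subset sums of the four numbers $-5,1,7,9$ (Moulton, 2001). We need numbers whose subset sums approximate every value over a long range of scales.

Let $n=2^\nu$ and $q=2^{\lfloor\nu/2-\nu^{2/3}\rfloor}$, with $\nu$ large enough that $q\ge8$. List the sets $S\subseteq\{1,\dots,\nu\}$ with $2^{|S|-1}\ge q$ as $S_1,\dots,S_N$, in order of nondecreasing size. By Chebyshev's inequality, as $n\to\infty$,
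$$
N\sim n,\qquad \log q\sim\tfrac12\log n.\tag{2.3}
$$
Given $\delta>0$ and an integer $h\ge2$, form $h$ blocks of $n$ numbers. In block $g\in\{0,\dots,h-1\}$, put $u_{S_i}=\delta q^{g+h(i-1)}$, put $u_S=0$ for unlisted sets, and define
$$
b_X=\sum_{S\supseteq X}(-1)^{|S\setminus X|}u_S,\qquad X\subseteq\{1,\dots,\nu\}.\tag{2.4}
$$

**Proposition 1.** *These $hn$ numbers have absolute value at most $n\delta q^{hN}$. Every real $t$ with $|t|<\delta q^{hN}$ is within $\delta+2q^{1-h}|t|$ of one of their subset sums. Such a subset can be found with a number of arithmetic operations polynomial in $hn$.*

The subset sums thus form a floating-point system with $h$ significant digits in base $q$. On the logarithmic scale its range has length about $\frac12hn\log n$, whereas $hn$ powers of two span only $hn\log2$.

## 3. Theoretical Guarantees

Throughout, $d\ge1$ and $\kappa\ge1$ are fixed and $m\to\infty$. Logarithms without a base are natural. We use two alternative conditions.

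**Condition 1.** *(Positive network) The entries of $\Sigma$ are nonnegative, its diagonal entries lie in $[1,\kappa]$, and $\theta\ne0$ has nonnegative entries.*

**Condition 2.** *(Site-specific variation) $\Sigma\succeq I$, and the diagonal entries of $\Sigma$ are at most $\kappa$.*

The value 1 is a normalization, since (2.2) is unchanged when $\Sigma$ is rescaled. Both conditions allow eigenvalues of order $m$, such as those produced by an epidemic curve common to all manholes. Let $r_K$ be the infimum of $R_K(\theta)$ over all pairs $(\Sigma,\theta)$ satisfying Condition 1.

**Theorem 1.** *Let $W=\min\{K,\log(1/\tau)\}$, with $W=K$ if $\tau=0$. If $K$ and $\tau$ vary with $m$ so that $W\to\infty$, then*
$$
r_K=\{1+o(1)\}\min\Big\{1,\ \frac{K\log W}{d\log m}\Big\}.
$$
*The upper bound already holds for $\Sigma=I$.*

Hence, when $\tau\to0$, the number of markers needed to retain a share tending to one is, to first order,
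$$
\frac{d\log m}{\log\log\min\{m,1/\tau\}}.
$$
Positive correlation does not worsen the worst case. Our construction devotes each marker to a single feature, so the upper bound also shows that sharing markers among lags or genes brings no first-order gain.

The next theorem describes high accuracy. It allows effects of either sign, and it is sharp for each covariance matrix separately.

**Theorem 2.** *Let $\tau=0$, and let $\varepsilon\to0$ with $\log(1/\varepsilon)=o(\log m)$. For every sequence of matrices $\Sigma$ satisfying Condition 2, the smallest $K$ such that $R_K(\theta)\ge1-\varepsilon$ for all $\theta\ne0$ is*
$$
\{1+o(1)\}\,\frac{d\log m}{\log\{\log m/\log(1/\varepsilon)\}}.
$$
*Given $(\Sigma,\theta)$, labels and coefficients meeting the guarantee with this asymptotic number of markers can be computed with polynomially many arithmetic operations.*

The two theorems describe an abrupt transition for noiseless markers. Let $K\sim\lambda d\log m/\log\log m$. For $\lambda<1$, the worst-case retained share under Condition 1 tends to $\lambda$. For $\lambda>1$, the worst-case lost share under Condition 2 is $\exp\{-(\log m)^{1-1/\lambda+o(1)}\}$.

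Finally, we consider the single marker of Zhang et al. and two natural restrictions on several markers.

**Theorem 3.** *Let $\tau=0$, and take worst cases over Condition 1.*

*(a) $r_1\sim4/(d\log m)$.*

*(b) Let $d=1$, and require the markers to use disjoint sets of manholes. Uniformly in $K\ge1$, the worst-case retained share is $\{1+o(1)\}\tanh(u)/u$, where $u=\log m/(4K)$.*

*(c) Let $d=1$, and allow overlap but require $B\ge0$. The worst-case retained share tends to one if and only if $\liminf K/\log_4m\ge1$.*

Disjoint sub-communities therefore need $K/\log m\to\infty$ to retain almost everything. With nonnegative coefficients, binary expansion is optimal to first order. Reaching order $\log m/\log\log m$ takes both overlap and negative coefficients, even when every true effect is positive.

## 4. Concluding Remarks

Under our conditions, a number of composite samples that grows more slowly than $\log m$ can carry almost all the predictive content of $m$ manholes. The results concern approximation, since the labels are built from a given or previously estimated $\theta$. They count assays, and every manhole may still have to be visited.

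The convergence in (2.3) is slow. For a few hundred manholes, plain binary expansion is preferable to (2.4), and we make no numerical claims. The construction also relies on cancellation between markers. Theorem 1 shows that this dependence on assay precision cannot be avoided.

We have not determined the leading constant for a fixed number $K\ge2$ of overlapping markers, or for accuracy $\varepsilon=m^{-c}$.

## Supplementary Material

### S1. Proof of Proposition 1 and a Counting Lemma

*Proof of Proposition 1.* The bound on $|b_X|$ is immediate from (2.4). Fix a block. Möbius inversion gives $\sum_{X\supseteq S}b_X=u_S$. By inclusion–exclusion, for $C\subseteq S$,
$$
\sum_{X:\,X\cap S=C}b_X=\sum_{C\subseteq D\subseteq S}(-1)^{|D\setminus C|}u_D .
$$
Let $S=S_i$, and let $c$ be an integer with $0<|c|\le q$. There are $2^{|S|-1}\ge q$ sets $C\subseteq S$ with $(-1)^{|S\setminus C|}=\operatorname{sign}(c)$. Add the identity over $|c|$ of them. The index sets on the left are disjoint, so the result is a subset sum of the block. It differs from $cu_{S_i}$ by at most
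$$
|c|\sum_{l<i}u_{S_l}\le2q^{-h}|c|\,u_{S_i}.
$$
Thus any signed digit at a position congruent to $g$ modulo $h$ is represented in block $g$ with relative error at most $2q^{-h}$.

If $|t|<\delta$, use the empty sum. Otherwise write $\lfloor|t|/\delta\rfloor$ in base $q$, and keep the digits in its $h$ leading positions, or all digits if there are fewer. This truncation costs at most $\delta+q^{1-h}|t|$. The kept digits belong to different blocks, so they can be represented simultaneously, with the sign of $t$. The further error is at most $2q^{-h}|t|\le q^{1-h}|t|$. All steps are explicit. ∎

**Lemma 1.** *Let $B\in\mathbb R^{d\times K}$, let $\mathcal C_1,\dots,\mathcal C_J\subset\mathbb Z^K$ be finite and nonempty, and fix a norm on $\mathbb R^d$. Suppose that, for each $i$, distinct elements of $\mathcal C_i$ have images under $B$ at distance greater than $\sum_{l>i}\operatorname{diam}(B\mathcal C_l)$. Suppose also that $\sum_i\max_{c\in\mathcal C_i}c_k^2\le V$ for every $k$, where $V\ge1$. Then*
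$$
\sum_i\log|\mathcal C_i|\le\frac K2\log(20V).
$$

*Proof.* The map $(c^1,\dots,c^J)\mapsto\sum_ic^i$ is injective on $\prod_i\mathcal C_i$. To see this, apply $B$ and consider the first index at which two tuples differ. For independent uniform $c^i$, the sum therefore has entropy $\sum_i\log|\mathcal C_i|$.

Each coordinate of the sum is an integer variable with variance at most $V$. Adding an independent uniform variable on $[0,1]$ and using the Gaussian entropy bound shows that its entropy is at most $\frac12\log\{2\pi e(V+1/12)\}\le\frac12\log(20V)$. Subadditivity of entropy finishes the proof. ∎

### S2. Proof of Theorem 1

#### S2.1 Lower bound on the retained share

Put $\delta_m=1/(\sqrt m\log m)$. Call $\theta\ne0$ *regular* if all its entries lie in $\{0\}\cup[\delta_m,1]$.

**Lemma 2.** *Let Condition 1 hold, and let $m$ be large.*

*(i) If $R_K\ge r$ at every regular matrix, then $R_K(\theta)^{1/2}\ge r^{1/2}-2\sqrt{\kappa d}/\log m$. This remains true under the restrictions in Theorem 3.*

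*(ii) If a random matrix $\tilde\theta$ satisfies $E(\theta_i-\tilde\theta_i)^2\le(1-r)\theta_i^2$ for every entry $i$, then $E\|\theta-\tilde\theta\|_\Sigma^2\le(1-r)\|\theta\|_\Sigma^2$.*

*Proof.* (i) Optimizing (2.2) over nonnegative multiples of $B$ gives
$$
R_K(\theta)^{1/2}\|\theta\|_\Sigma=\sup_{A,B}\frac{(\langle\theta,BA\rangle_\Sigma)_+}{\{\|BA\|_\Sigma^2+\tau\sum_{k,p}\beta_{kp}^2\alpha_k^\top\Sigma_p\alpha_k\}^{1/2}},
$$
with $0/0=0$. The right side is 1-Lipschitz in $\theta$ for $\|\cdot\|_\Sigma$.

Normalize $\|\theta\|_\Sigma=1$. By Condition 1, all entries of $\theta$ are at most 1. Round each entry below $\delta_m$ to $0$ or $\delta_m$, independently and without bias. The expected squared $\Sigma$-distance moved is at most $\zeta^2:=\kappa dm\delta_m^2=\kappa d/\log^2m$. Some regular matrix is therefore within $\zeta$ of $\theta$, and $R_K(\theta)^{1/2}\ge r^{1/2}(1-\zeta)-\zeta$.

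(ii) By Cauchy–Schwarz, $E(\theta_i-\tilde\theta_i)(\theta_l-\tilde\theta_l)\le(1-r)\theta_i\theta_l$. Multiply by $\Sigma_{il}\ge0$ and sum. ∎

Every $r$ to which we apply part (i) is at least a constant multiple of $1/\log m$. The reduction then costs a factor $1-o(1)$, so we may assume that $\theta$ is regular.

Let $n$ be the largest power of two not exceeding $W/\log^2W$. Then $\log n\sim\log W$ and $n=o(K)$. Apply Proposition 1 with $h=2$ and $\delta=a/q$. It gives $2n$ numbers that approximate every $t$ in the window $[a,aq^{2N-1})$ within $3t/q$. Since $q^2\le n$, these numbers are at most $n^{n+1}a$ in absolute value.

By (2.3), a window has logarithmic length $(2N-1)\log q\sim n\log n$. Cover $[\delta_m,1]$ by the least possible number $M$ of consecutive windows, starting at $\delta_m$. A *tile* is a pair consisting of a feature and a window. There are $dM$ tiles, and each nonzero entry of $\theta$ belongs to exactly one.

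Choose $\min\{dM,\lfloor K/(2n)\rfloor\}$ tiles uniformly at random. Give each chosen tile $2n$ markers whose coefficients act only on its feature, and use them to approximate its entries. Approximate all other entries by zero. Let $\pi$ be the probability that a given tile is chosen. If $\pi<1$, then $M\to\infty$ and $M\sim\log m/(2n\log n)$. In all cases,
$$
\pi\ge\{1-o(1)\}\min\{1,K\log W/(d\log m)\}.
$$
Lemma 2(ii) bounds the expected approximation error by $\{1-\pi(1-9/q^2)\}\|\theta\|_\Sigma^2$.

It remains to bound the noise. Let $\theta^{T}$ retain only the entries of $\theta$ in tile $T$. A marker of that tile includes only manholes whose entry is at least the lower end of the window. Because $\Sigma$ and $\theta$ are nonnegative, the marker contributes at most $\tau n^{2n+2}\|\theta^T\|_\Sigma^2$ to the noise term. Nonnegativity also gives $\sum_T\|\theta^T\|_\Sigma^2\le\|\theta\|_\Sigma^2$. The expected noise term is thus at most $2\tau n^{2n+3}\pi\|\theta\|_\Sigma^2$.

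Now $\tau\le e^{-W}$ and $n\log n=o(W)$, so $\tau n^{2n+3}\to0$. Some choice of tiles therefore retains a share of at least $\{1-o(1)\}\pi$.

#### S2.2 Upper bound on the retained share

*Step 1: a harmonic example.* Take $\Sigma=I$ and $m_0=\lfloor m/d\rfloor$. Let $e_1,\dots,e_d$ be the coordinate vectors. For each $p\le d$ and $j\le m_0$, give one manhole the effect $j^{-1/2}e_p$, and give the remaining manholes effect zero. Then $\|\theta\|^2\ge d\log m_0$.

Fix $B$. The criterion (2.2) now separates over manholes. The largest gain from a manhole with effect $te_p$ is
$$
G_p(t)=\max_{x\in\{0,1\}^K}\Big\{t^2-\|te_p-Bx\|^2-\tau\sum_kx_k\|\beta_k\|^2\Big\}.
$$
This function is convex and nonnegative, and it vanishes at zero. It is therefore nondecreasing on $t\ge0$, so
$$
\sum_{j\le m_0}G_p(j^{-1/2})\le\int_0^\infty G_p(v^{-1/2})\,dv .
$$
Put $g_p(s)=e^{-2s}G_p(e^s)\in[0,1]$. The share retained with coefficients $B$ is at most
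$$
\frac{2}{d\log m_0}\sum_{p=1}^d\int_{\mathbb R}g_p(s)\,ds.\tag{S.1}
$$
It suffices to prove, uniformly in $B$, that
$$
\sum_p\int g_p(s)\,ds\le\{\tfrac12+o(1)\}K\log W.\tag{S.2}
$$

*Step 2: gains are bounded by singular values.* At scale $t=e^s$, let $x^p$ be the lexicographically first maximizer in $G_p(t)$. Since the maximum is nonnegative, $\|Bx^p/t-e_p\|\le1$. Likewise, every marker used by $x^p$ satisfies $\tau\|\beta_k\|^2\le t^2$.

Delete from each $x^p$ the markers with $\|\beta_k\|<\sqrt\tau\,t$. This moves $Bx^p/t$ by at most
$$
\omega(s)=e^{-s}\sum_k\|\beta_k\|\,\mathbf 1\{\|\beta_k\|<\sqrt\tau e^s\},\qquad\text{where}\quad\int\omega(s)\,ds\le K\sqrt\tau .
$$
If $\omega(s)\le1$, let $X(s)$ be the $K\times d$ binary matrix whose columns are the reduced vectors. Otherwise let $X(s)=0$. Put $Z(s)=e^{-s}BX(s)$.

In both cases the columns $z_p$ of $Z(s)$ satisfy $\|z_p\|\le3$ and
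$$
g_p(s)\le1-\|z_p-e_p\|^2+3\omega(s).
$$
Let $\sigma_1,\dots,\sigma_d$ be the singular values of $Z(s)$, and let $\rho_\eta(s)$ count those that are at least $\eta$. The trace is at most the sum of the singular values, so
$$
\sum_pg_p(s)\le\sum_l(2\sigma_l-\sigma_l^2)+3d\,\omega(s)
\le\int_0^12(1-\eta)\rho_\eta(s)\,d\eta+3d\,\omega(s).\tag{S.3}
$$

*Step 3: singular values produce a code.* Fix $\eta\in(0,1)$. Put $M=\lceil\exp\sqrt{\log W}\rceil$ and $\Lambda=60d^2M/\eta$. Fix an offset $s_0$, and consider the scales $s_i=s_0-i\log\Lambda$ for $i\in\mathbb Z$. Only finitely many have $\rho_\eta(s_i)>0$, because $Bx$ takes finitely many values and $\|z_p\|\le3$.

At such a scale, write $\rho=\rho_\eta(s_i)$, and let $v_1,\dots,v_\rho$ be the corresponding orthonormal right singular vectors of $Z=Z(s_i)$. For $a\in\{0,\dots,M-1\}^\rho$, let $c(a)\in\mathbb Z^d$ be obtained by rounding $(4d/\eta)\sum_la_lv_l$ to the nearest integers. For $a\ne a'$,
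$$
\|Zc(a)-Zc(a')\|\ge4d-\sum_p\|z_p\|\ge1 .
$$
Moreover, $\|c(a)\|\le5d^{3/2}M/\eta$, and $Z$ has operator norm at most $3\sqrt d$.

The set $\mathcal C_i=\{X(s_i)c(a)\}_a\subset\mathbb Z^K$ therefore has $M^\rho$ elements, with coordinates bounded by $\Lambda$. Their images under $B$ are $e^{s_i}$-separated and have diameter at most $\Lambda e^{s_i}/2$. The diameters at all later scales sum to at most $\Lambda e^{s_i}/\{2(\Lambda-1)\}<e^{s_i}$. Lemma 1 thus applies.

*Step 4: counting.* Put $H=\sum_i\rho_\eta(s_i)$, and assume $H>0$. Let $D$ be the largest number of the sets $\mathcal C_i$ in which any one coordinate is not identically zero. Lemma 1 gives
$$
H\log M\le\frac K2\log(20\Lambda^2D).
$$
We have $D\le H$, so $\log D\le\log K+H/K$. If $\tau>0$, marker $k$ appears in $X(s)$ only when
$$
\sqrt\tau\|\beta_k\|\le e^s\le\|\beta_k\|/\sqrt\tau .
$$
Hence $D\le1+\log(1/\tau)/\log\Lambda\le\log(1/\tau)$ for large $W$. Together these bounds give $\log D\le\log W+H/K$, and so
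$$
H\,(2\log M-1)\le K\log(20\Lambda^2W).
$$
This also holds when $H=0$. Integrating over $s_0\in[0,\log\Lambda)$ yields
$$
\int\rho_\eta(s)\,ds\le\frac{K\log\Lambda\,\log(20\Lambda^2W)}{2\log M-1}
\le\frac{K\log W}2\Big[1+C\,\frac{\{1+\log(1/\eta)\}^2}{\sqrt{\log W}}\Big],
$$
where $C$ depends only on $d$.

Insert this in (S.3). The weight $2(1-\eta)$ has integral one, and $\log^2(1/\eta)$ is integrable on $(0,1)$. The term involving $\omega$ contributes at most $3dK\sqrt\tau=o(K\log W)$. This proves (S.2). Since also $R_K\le1$, Theorem 1 follows. ∎

### S3. Proof of Theorem 2

Put $L=\log m/\log(1/\varepsilon)$, so that $L\to\infty$.

*Sufficiency.* Normalize $\|\theta\|=1$, so that $\|\theta\|_\Sigma\ge1$. Let $n$ be the largest power of two not exceeding $L/\log^2L$. Put $\delta^2=\varepsilon/(50\kappa dm)$, and let $h$ be the least integer with $\delta q^{hN}>2$. By (2.3),
$$
h\sim\frac{\log m}{n\log L}\ge\log(1/\varepsilon)\log L .
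$$
For large $m$, the number $\eta=2q^{1-h}$ therefore satisfies $\eta\le1/4$ and $50\kappa\eta^2\le\varepsilon$. Give each feature its own copy of the $hn$ numbers in Proposition 1. This uses $dhn\sim d\log m/\log L$ markers.

For an entry $t$ of $\theta$, put $\Delta=\delta+\eta|t|\le1/2$. Apply Proposition 1 at $t-2\Delta$ and at $t+2\Delta$. Each error is at most $\Delta+2\eta\Delta\le3\Delta/2$. We obtain two subset sums, on opposite sides of $t$ and within $7\Delta/2$ of it.

Choose between them without bias, independently over the entries. The variance is at most $25(\delta^2+\eta^2t^2)$, and hence
$$
E\|\theta-BA\|_\Sigma^2\le25\kappa(dm\delta^2+\eta^2)\le\varepsilon .
$$
The error is a quadratic polynomial in $dm$ independent two-valued variables. The method of conditional expectations finds a choice with error at most $\varepsilon$ in polynomially many operations.

*Necessity.* In this part, let $q=\lfloor\varepsilon^{-1/4}\rfloor$ and $t_i=(4q)^{-i}$. Let $J$ be the largest integer with $2q^d(4q)^{2J}\le m$. Then $J\sim\log m/(2\log q)\sim2L$.

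For each level $i\le J$ and each $a\in\{0,\dots,q-1\}^d$, give $t_i^{-2}$ manholes the effect $\pm t_ia$. This uses at most $m$ manholes, and the others get effect zero. With an independent random sign for each manhole,
$$
E\|\theta\|_\Sigma^2\le d\kappa\|\theta\|^2\le d^2\kappa Jq^{d+2}.
$$
Fix signs for which $\|\theta\|_\Sigma^2\le d^2\kappa Jq^{d+2}$.

Suppose that $\|\theta-BA\|_\Sigma^2\le\varepsilon\|\theta\|_\Sigma^2$. Let $f(i,a)$ be $t_i^{-1}$ times the distance from $t_ia$ to $\{\pm Bx:x\in\{0,1\}^K\}$. Since $\Sigma\succeq I$,
$$
\frac1{Jq^d}\sum_{i,a}f(i,a)^2\le\frac{\|\theta-BA\|^2}{Jq^d}\le d^2\kappa\varepsilon q^2\le d^2\kappa\sqrt\varepsilon\to0 .
$$
By Markov's inequality, $\{1-o(1)\}J$ levels contain at least $q^d/2$ points $a$ with $f(i,a)\le1/8$. For each such point choose $c\in\{0,\pm1\}^K$ with $\|Bc-t_ia\|\le t_i/8$. Let $\mathcal C_i$ be the set of vectors chosen at level $i$.

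In the maximum norm, the images of $\mathcal C_i$ are $3t_i/4$-separated and have diameter at most $qt_i$. Also $\sum_{l>i}qt_l\le t_i/3$. Lemma 1, applied to these levels with $V=J$, gives
$$
\{1-o(1)\}J\log(q^d/2)\le\frac K2\log(20J).
$$
The left side is asymptotic to $\frac d2\log m$, and $\log(20J)\sim\log L$. Hence $K\ge\{1-o(1)\}d\log m/\log L$. ∎

### S4. Proof of Theorem 3

The upper bounds use the harmonic example of Section S2.2. The bound (S.1) remains valid when the maximum defining $G_p$ is restricted to the permitted label vectors. For $d=1$, if $\mathcal V\ni0$ is the set of available fitted effects, then
$$
g_1(s)=1-e^{-2s}\operatorname{dist}(e^s,\mathcal V)^2 .
$$

*Part (b).* Here $\mathcal V$ consists of zero and at most $K$ other values. Let $v<v'$ be consecutive positive values, and put $\Delta=\log(v'/v)$ and $T=\tanh(\Delta/2)$. Substituting $z=(\text{nearest value})/e^s$ gives
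$$
\int_{\log v}^{\log v'}g_1(s)\,ds=\int_{1-T}^{1+T}(2-z)\,dz=2\tanh(\Delta/2).\tag{S.4}
$$
The two unbounded ranges of $s$ together contribute $\int_0^2(2-z)\,dz=2$.

For the upper bound, we may move the $K$ values into $[m^{-1/2},1]$ without increasing any error. The logarithmic gaps then sum to at most $\frac12\log m$. By (S.1), (S.4) and concavity, the retained share is at most
$$
\frac4{\log m}\min\{K,\ 1+K\tanh u\}.
$$
If $K\le\sqrt{\log m}$, then $\tanh u\to1$. If $K>\sqrt{\log m}$, then $K\tanh u\to\infty$. In both cases the bound is $\{1+o(1)\}\tanh(u)/u$.

For the lower bound, let $\mathcal I=(\delta_m/\log^2m,\,2]$, and let $K\Delta$ be its logarithmic length. Then $\Delta/2\sim u$. Take a geometric progression with ratio $e^\Delta$ and a uniformly random logarithmic offset. Exactly $K$ of its terms lie in $\mathcal I$.

Round $t\in[\delta_m,1]$ to the nearest term of the whole progression. By (S.4), the expected relative gain is $2\tanh(\Delta/2)/\Delta$. If the nearest term $v$ lies outside $\mathcal I$, round to zero instead. In that event the gain given up, $2v/t-v^2/t^2$, is at most $2/\log^2m$. The expected relative squared error is therefore at most $1-\{1-o(1)\}\tanh(u)/u$, uniformly in $t$. Lemma 2 completes the proof.

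*Part (a).* For one marker with coefficient $\beta\ne0$,
$$
g_p(s)=(2\beta_pe^{-s}-\|\beta\|^2e^{-2s})_+,\qquad\int g_p(s)\,ds=\frac{2(\beta_p)_+^2}{\|\beta\|^2}.
$$
So (S.1) is at most $4/(d\log m_0)$. Conversely, choose one feature uniformly at random, apply the rounding of part (b) with $K=1$ to that feature, and set the other entries to zero. Each nonzero entry of a regular $\theta$ has expected relative gain at least $\{4-o(1)\}/(d\log m)$. Apply Lemma 2.

*Part (c).* Suppose that $K\ge\{1-o(1)\}\log_4m$, and fix an integer $h\ge2$. There are $\{1+o(1)\}\log_4m$ powers $2^{-i}$ with $0\le i\le\lceil\log_2(1/\delta_m)\rceil+h$. Keep $K$ of them uniformly at random, or all of them if $K$ is larger.

For any $t\in[\delta_m,1]$, the powers needed for its $h$ leading binary digits are all kept with probability $1-o(1)$, uniformly in $t$. Its expected relative squared error is thus at most $4^{1-h}+o(1)$. Apply Lemma 2, and then let $h\to\infty$.

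Conversely, suppose that $K\le\lambda\log_4m$ along a subsequence, with $\lambda<1$. Order the coefficients as $0\le\beta_1\le\dots\le\beta_K$, with partial sums $P_0=0,P_1,\dots,P_K$. We use a familiar elementary observation. A subset sum in $(P_{i-1},P_i]$ must contain some $\beta_l$ with $l\ge i$, so it is at least $\max\{\beta_i,P_{i-1}\}\ge P_i/2$. All positive subset sums therefore lie in $\bigcup_i[P_i/2,P_i]$.

For $\eta\in(0,1)$, it follows that the set $\{s:g_1(s)\ge1-\eta^2\}$ has measure at most
$$
K\Big(\log2+\log\frac{1+\eta}{1-\eta}\Big).
$$
Fix $\lambda'\in(\lambda,1)$, and choose $\eta$ so small that this measure is at most $\frac{\lambda'}2\log m$. By monotonicity of $G_1$, the total gain in the harmonic example is at most
$$
1+2\int_{-\frac12\log m}^0g_1(s)\,ds\le1+\{1-(1-\lambda')\eta^2\}\log m .
$$
Since $\|\theta\|^2\ge\log m$, the retained share stays bounded away from one along the subsequence. ∎
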